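# An Approximation Scheme for Group TSP in Planar Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Group TSP asks for a shortest closed walk that meets each of several given sets of nodes in an undirected graph with nonnegative edge lengths. Demaine, Hajiaghayi, and Klein introduced the planar case in which each group lies on its own face, and gave an $O(\log n\,\mathrm{polyloglog}\,n)$-approximation. The best ratio known since is $2+\varepsilon$, obtained by doubling a group Steiner tree. We give a deterministic polynomial-time approximation scheme for this case. We also obtain one for the shortest tour that touches pairwise disjoint simple polygons, of arbitrary shapes and sizes, without entering them.

The scheme builds no spanner. It rests on a structural theorem about planar graphs with a Hamiltonian cycle. For any nonnegative weights on the edges outside the cycle, deleting an $\varepsilon$ fraction of their weight reduces the treewidth to $2^{O(1/\varepsilon^3)}$, while the cycle stays intact.

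## 1 Introduction

The traveling salesman problem is a central example in the theory of approximation schemes for planar graphs. A polynomial-time approximation scheme (PTAS) is known when the tour must visit all nodes [2,14], and when it must visit a given subset of them [13]. In both problems, the places to be visited are known in advance.

In *group TSP* they are not. The input is a connected undirected graph $G$ with nonnegative rational edge lengths, together with nonempty node sets $g_1,\dots,g_k$ called *groups*. A *tour* is a closed walk that contains a node of every group, and the goal is a shortest tour. The corresponding tree problem comes from VLSI routing, where a wire may meet a component at any of several pins [18].

Planarity of $G$ alone helps little, since the problem contains set cover even on stars. Demaine, Hajiaghayi, and Klein [10] observed that the pins of a component lie on its boundary. They therefore required the groups to lie on distinct faces of a planar embedding. We use a slightly more general condition. Let $G^+$ be $G$ with one new node $z_i$ for each group, adjacent to the nodes of $g_i$. We call the instance *planar* if $G^+$ is planar. The tour must stay in $G$.

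For groups on distinct faces, [10] gave an $O(\log n\,\mathrm{polyloglog}\,n)$-approximation for both the tree and the tour. Bateni, Demaine, Hajiaghayi, and Marx [5] later gave a PTAS for the tree. Doubling their tree yields a $(2+\varepsilon)$-approximate tour, which to our knowledge is the best previous bound. We remove the factor 2.

**Theorem 1.** *For every $\varepsilon\in(0,1)$, there is a deterministic $(1+\varepsilon)$-approximation algorithm for planar instances of group TSP. Its running time is $N^{2^{O(1/\varepsilon^3)}}$, where $N$ is the input size.*

**1.1 Tours Among Obstacles.** In the geometric form of the problem, the components are polygons that the tour must touch but may not enter. This is a general version of the zookeeper's route problem [7].

**Theorem 2.** *Suppose we are given pairwise disjoint simple polygons with rational coordinates, some of which are marked as targets. There is a PTAS for finding a shortest closed curve that touches every target and avoids the interiors of all the polygons.*

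No convexity, fatness, or size condition is needed. The prohibition on entering is needed: we do not resolve Mitchell's question [16] about disjoint regions that the tour may cross.

**1.2 Deleting Chords.** Our algorithm derives an order on the groups from its current tour. It then finds the best tour among those whose order can be assembled with that one from a bounded number of intervals at a time. To show that such a tour is almost optimal, we must drop a few interactions between the current tour and an optimal one, without breaking the order of either. The following theorem makes this possible.

**Theorem 3.** *Let $H$ be a planar multigraph with a Hamiltonian cycle, and give nonnegative weights to its* chords, *the edges outside the cycle. For every $\varepsilon\in(0,1)$, there is a set $X$ of chords, carrying at most an $\varepsilon$ fraction of the total weight, such that $H-X$ has treewidth $2^{O(1/\varepsilon^3)}$.*

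Baker's technique [3] gives such a conclusion when all edges may be deleted. Here the cycle is protected, and it may cross Baker's layers arbitrarily often. The algorithm never computes $X$; Theorem 3 is used only in the analysis.

**Related Work.** When the tour may cross the regions, Mata and Mitchell [15] gave an $O(\log n)$-approximation for connected regions in the plane. Mitchell gave a constant factor for disjoint connected regions [17] and a PTAS for disjoint fat regions [16]. Approximation schemes for subset TSP, including the recent one for geometric intersection graphs [12], start from a spanner on the known terminals. For groups, deciding which nodes are relevant is the main difficulty in [5].

Several of our ingredients have precedents. Bootstrapping from a weak approximation comes from [5]. Improving a solution by moves of bounded width comes from Cohen-Addad et al. [8]. Our dynamic program is in the tradition of Erickson, Monma, and Veinott [11], and our closeness of orders resembles split-width [9].

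Separator recursion, as in [2], gives Theorem 3 with a treewidth that grows with $n$ (Lemma 3); see also [4] on deleting edges to reduce treewidth. To remove the dependence on $n$, we use interval pairings like those in [1]. We also use rounds of sampling and repair whose losses are summable, as in quasi-uniform sampling [19].

## 2 Group TSP in Planar Graphs

We write $\ell(\cdot)$ for length and $\mathrm{OPT}$ for the length of a shortest tour. Logarithms are base 2. We assume $k\ge2$ and fix a planar embedding of $G^+$. Edges incident to the nodes $z_i$ have length zero.

**Close Orders.** A *hierarchy* on a finite set is a rooted binary tree whose leaves are the elements of the set. The leaves below a tree node form a *cluster*. Two cyclic orders on a set are *$w$-close* if there is a hierarchy in which every cluster is a union of at most $w$ intervals of each order. The *cost* of a cyclic order on the groups is the minimum length of a tour that visits them in that order.

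**Lemma 1.** *Given a cyclic order $\pi_0$ on the groups and an integer $w$, we can find in time $N^{O(w)}$ a tour whose length is at most the cost of every order that is $w$-close to $\pi_0$.*

*Proof.* We may assume $w\le k$. A state of the dynamic program consists of a set $U$ that is a union of at most $w$ intervals of $\pi_0$, and a list of at most $w$ ordered pairs of nodes. For each state we store the shortest system of walks found so far that has these endpoints and visits all groups in $U$.

For $U=\{g_i\}$, we use a one-node walk at any node of $g_i$. We combine two states with disjoint sets by concatenating their walks, in all possible ways, into at most $w$ walks. Consecutive walks are joined by shortest paths. When $U$ contains all groups and a single walk remains, we close it with a shortest path. There are $N^{O(w)}$ states and combinations.

Suppose $\pi$ is $w$-close to $\pi_0$, and fix a best tour for $\pi$. The maximal intervals of $\pi$ in a cluster define a state. The states of the clusters combine along the hierarchy, so the program finds a tour that is no longer. □

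**Algorithm.** Given a tour $S$, take a spanning tree of the subgraph that it traverses. For each $i$, attach $z_i$ as a leaf to a node of this tree in $g_i$. Walking around the resulting plane tree $A$ gives a cyclic order $\pi_S$ on the groups.

1. For each node $v$, form a tour by going from $v$ to the nearest node of each group and back. Let $S$ be the shortest of these tours.
2. Repeat $\lceil\log k\rceil+1$ times: replace $S$ by the tour that Lemma 1 finds for $\pi_0=\pi_S$.
3. Return $S$.

The choice of $w$ and the analysis come from the following theorem.

**Theorem 4.** *For every $\gamma\in(0,1)$, there is $w=2^{O(1/\gamma^3)}$ such that, for every planar instance and every tour $S$, some order that is $w$-close to $\pi_S$ has cost at most $\mathrm{OPT}+\gamma\,\ell(S)$.*

*Proof of Theorem 1.* Take $\gamma=\varepsilon/4$. Step 1 gives length at most $k\cdot\mathrm{OPT}$, as we see by taking $v$ on an optimal tour. After $j$ repetitions the length is at most $\mathrm{OPT}/(1-\gamma)+\gamma^jk\cdot\mathrm{OPT}$. For $j=\lceil\log k\rceil+1$, this is at most $(1+3\gamma)\mathrm{OPT}$. □

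We prove Theorem 4 from a variant of Theorem 3. A family of subsets of a cyclically ordered set, called *blocks*, is *noncrossing* if the blocks are disjoint and no two of them contain four points that alternate around the cycle. A set *splits* a block if it contains some but not all of its points.

**Lemma 2.** *For every $\delta\in(0,1)$, there is $w=2^{O(1/\delta^3)}$ with the following property. Given two noncrossing families of blocks on a cyclically ordered set $P$, there are a random set $X$ of blocks and a hierarchy on $P$, depending on $X$, such that:*

1. *each block belongs to $X$ with probability at most $\delta$;*
2. *each cluster is a union of at most $w$ intervals and splits at most $w$ blocks outside $X$.*

*Proof.* Cut the cyclic order to make it linear. Form the cycle on $P$, and join the first and last points of each non-singleton block by a chord. Drawing one family inside the cycle and the other outside shows that the graph is planar. Its degrees are at most 4.

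By Theorem 3 and the minimax theorem, there is a random set of chords, containing each with probability at most $\delta$, whose deletion always leaves treewidth $t=2^{O(1/\delta^3)}$. Let $X$ consist of the corresponding blocks.

Take a rooted binary tree decomposition in which each point is assigned its own leaf, whose bag contains it. This defines a hierarchy. Every remaining edge that leaves a cluster has an end in the bag of that cluster. Hence at most $b=4(t+1)$ such edges leave it.

Call the cycle edges leaving a cluster *breaks*. At most $b$ blocks outside $X$ have their first and last points separated. Every other split block has breaks in two different gaps between its points. Thus, for some two consecutive breaks, it has points before, between, and after them. Two noncrossing blocks cannot both do this for the same two breaks. So each family has at most $b$ such blocks, and $w=3b$ suffices. □

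The rest of this section proves Theorem 4.

**Two Curves.** Thicken $G^+$, so that nodes become disks and edges become strips. Let $\mathcal C$ be a simple closed curve that runs closely around $A$.

Regard an optimal tour as a connected Eulerian multigraph. For each $i$, add two copies of an edge from one of its nodes in $g_i$ to $z_i$. This multigraph can be drawn as a simple closed curve $\mathcal O$ in the thickening. Indeed, pairing consecutive strand ends in each disk gives disjoint closed curves. As long as there are several, two consecutive ends in some disk belong to different curves, and we can merge those curves there.

In each strip, put the strands of $\mathcal O$ to one side of those of $\mathcal C$. We may then assume that the curves meet only in finitely many transversal *crossings*, all in disks of nodes of $G$. In the disk of $z_i$, each curve has a single arc. Join a point $a_i$ of $\mathcal C$ to a point $o_i$ of $\mathcal O$ there by a *link* that otherwise avoids both curves. All links leave $\mathcal C$ on the side not containing $A$.

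Each crossing is located at a node of $G$. We regard $a_i$ and $o_i$ as located at the nodes of $g_i$ where the respective curves leave $G$. Arcs of the curves between such points then represent walks in $G$. We have $\ell(\mathcal O)=\mathrm{OPT}$ and $\ell(\mathcal C)\le2\ell(S)$.

If there are no crossings, the links are disjoint arcs across the annulus between the curves. Then $\mathcal O$ visits the groups in the order $\pi_S$, and we are done.

Otherwise, the crossings cut the curves into *$\mathcal C$-arcs* and *$\mathcal O$-arcs*. A $\mathcal C$-arc is *inner* or *outer* according to the side of $\mathcal O$ on which it lies. Each crossing is an end of exactly one inner arc. The inner arcs cut the interior of $\mathcal O$ into *cells*, and each inner arc borders two cells.

**Blocks.** Shrink each cell $c$ slightly to a disk $D_c$ disjoint from $\mathcal C$. Move each $o_i$ to the adjacent circle $\partial D_c$. Choose a point $x_\sigma$ in the interior of every $\mathcal C$-arc $\sigma$. If $\sigma$ borders $c$, let $x_{\sigma,c}$ be the copy of $x_\sigma$ on $\partial D_c$. Let $P$ consist of the points $x_\sigma$, $x_{\sigma,c}$, and $o_i$.

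Each $\mathcal C$-arc $\sigma$ owns at most three blocks.

- If $\sigma$ is outer, it owns $\{x_\sigma\}\cup\{o_i:a_i\in\sigma\}$.
- If $\sigma$ is inner, it owns $\{x_\sigma,x_{\sigma,c}\}$ for each of its two cells $c$. It also owns $\{x_{\sigma,c}\}\cup\{o_i:a_i\in\sigma\}$, where $c$ is the cell on the side of the links.

We draw each block as a tree whose leaves are its points. For $\{x_\sigma,x_{\sigma,c}\}$, we use a short arc across the gap between $\sigma$ and $D_c$. For the other blocks, we use the links, joined by a path running alongside $\sigma$. When $\sigma$ is inner, this tree is drawn inside $D_c$. The interiors of these trees avoid one another, $\mathcal C$, and the circles.

For each cell $c$, choose a bordering inner arc as its *base*. Splice $\partial D_c$ into $\mathcal C$ through a thin corridor at the base, avoiding the trees. The result is a single simple closed curve $\mathcal K$, which orders $P$ cyclically. It has four properties.

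- The points $x_\sigma$ occur in their order on $\mathcal C$.
- The points of each circle occur consecutively, in their order on that circle.
- Each $x_\sigma$, together with the points of the circles spliced at $\sigma$, forms an interval.
- The points $o_i$ in one block occur in the cyclic order of the corresponding $a_i$, up to reversal.

Each tree lies on one side of $\mathcal K$, and two trees with a common leaf lie on opposite sides. The blocks therefore form two noncrossing families. Apply Lemma 2 with $\delta=\gamma/48$. Call a $\mathcal C$-arc *bought* if it owns a block in $X$. This happens with probability at most $3\delta$.

**A New Tour.** Call an $\mathcal O$-arc *intact* if the inner arcs at its two ends are not bought. This fails with probability at most $6\delta$. Let $B$ be a set of $\mathcal C$-arcs of minimum length that, together with the intact arcs, connects all crossings. We claim that
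$$\mathbb E[\ell(B)]\le6\delta\,\ell(\mathcal C).$$

For $\lambda\ge0$, let $\kappa(\lambda)$ be the number of components formed on the crossings by the $\mathcal C$-arcs of length at most $\lambda$. Some fixed $\kappa(\lambda)-1$ of the $\mathcal O$-arcs connect these components. So adding the intact arcs leaves, in expectation, at most $1+6\delta(\kappa(\lambda)-1)$ components. By Kruskal's algorithm, $\ell(B)$ is the integral over $\lambda$ of the number of these components minus one. Likewise, $\int_0^\infty(\kappa(\lambda)-1)\,d\lambda\le\ell(\mathcal C)$. The claim follows.

We now build a multigraph $T$. Its nodes are the points $o_i$, the points $a_i$ on bought arcs, and the crossings $y$. Each crossing $y$ also has a copy $y_c$ for each of the two cells at $y$. There are five types of edges.

1. Each $\mathcal O$-arc from $y$ to $y'$, bordering cell $c$, gives a path from $y_c$ to $y'_c$ through its points $o_i$.
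2. Each unbought inner arc gives a zero-length edge $yy_c$ for each of its ends $y$ and cells $c$.
3. Each bought inner arc $\sigma$, with ends $y$ and $y'$, gives an edge $y_cy'_c$ of length $\ell(\sigma)$ for each of its cells $c$.
4. If the base of $c$ is bought, we add two zero-length edges $yy_c$ at one of its ends $y$.
5. Each $\mathcal C$-arc that is bought or belongs to $B$ gives two copies of a path between its end crossings. If the arc is bought, this path passes through its points $a_i$.

All degrees are even. The crossings are connected to one another, by the choice of $B$. From any node on the boundary of a cell, we can follow edges of types 1 and 3 until we meet an edge of type 2 or 4. Hence $T$ is connected.

The expected length of $T$ is at most
$$\mathrm{OPT}+4\cdot3\delta\,\ell(\mathcal C)+2\cdot6\delta\,\ell(\mathcal C)\le\mathrm{OPT}+\gamma\,\ell(S).$$
Fix an outcome that meets this bound.

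Represent group $g_i$ by $a_i$ if $a_i$ lies on a bought arc, and by $o_i$ otherwise. Take an Euler tour of $T$ and choose one occurrence of each representative. This defines an order $\pi$ whose cost is at most $\ell(T)$.

**The Orders Are Close.** Define a map $\psi$ from the nodes of $T$ to $P$. If $y$ is an end of the inner arc $\sigma$, let $\psi(y)=x_\sigma$ and $\psi(y_c)=x_{\sigma,c}$. Let $\psi(o_i)=o_i$, and let $\psi(a_i)=x_\sigma$ for the arc $\sigma$ containing $a_i$.

Fix a cluster $U$ from Lemma 2. Membership in $U$ changes at most $2w$ times around $\mathcal K$. We count the edges of $T$ that leave $\psi^{-1}(U)$.

1. Edges of type 1 join consecutive points of a circle. These are consecutive on $\mathcal K$, except for one pair per circle. If that pair is separated, so is another on the same circle. This gives at most $4w$ edges.
2. Edges of type 2 come in pairs from blocks outside $X$. This gives at most $2w$ edges.
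3. Edges of type 3 have both ends mapped to the same point.
4. Edges of type 4 stay within the interval formed by $x_\sigma$ and the circles spliced at $\sigma$. At most $2w$ of these disjoint intervals are split. This gives at most $8w$ edges.
5. Edges of type 5 follow $\mathcal C$, along which membership of the points $x_\sigma$ changes at most $2w$ times. This gives at most $4w$ edges.

Let $U'$ be the set of groups whose representatives are mapped into $U$. The count shows that $U'$ is a union of $O(w)$ intervals of $\pi$.

Next consider $\pi_S$. Suppose $\sigma$ is bought, or $U$ splits none of its blocks. Then a group with $a_i\in\sigma$ belongs to $U'$ exactly when $x_\sigma\in U$. There are at most $w$ other arcs. Along each of them, membership in $U'$ changes at most $2w$ times, because its points $o_i$ occur in order on $\mathcal K$. Hence $U'$ is a union of $O(w^2)$ intervals of $\pi_S$.

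The nonempty sets $U'$ form a hierarchy on the groups, except that the groups of one bought arc remain together. Split these recursively into intervals along the arc. Each new cluster is one interval of $\pi_S$, and only four edges of $T$ leave its representatives. Thus $\pi$ and $\pi_S$ are $O(w^2)$-close. This proves Theorem 4. □

## 3 Deleting Chords from Hamiltonian Planar Graphs

We use three standard facts about treewidth; see [3,6] for background.

**(F1)** For $s\ge2$, the nodes of a planar graph can be partitioned into $s$ classes such that deleting any one class leaves treewidth at most $3s$.

**(F2)** Given a tree decomposition and node weights of total $\mu$, deleting at most $\mu/\lambda$ bags leaves components of weight at most $\lambda$. For $\lambda=\mu/2$, one bag suffices.

**(F3)** In a graph of treewidth at most $W$, every node set $Y$ lies in a set $Y'$ of size at most $2(W+1)|Y|$ such that each component of the rest has at most $2(W+1)$ neighbors. To obtain $Y'$, choose a bag for each node of $Y$ and close under lowest common ancestors.

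We begin with a bound that depends on the size of the graph.

**Lemma 3.** *Let $J$ be a planar multigraph with at most $M$ nodes, where $M\ge2$. Let $F$ be a set of edges forming a subgraph of treewidth at most $t$, where $t\ge1$. Give nonnegative weights to the other edges. For $\eta\in(0,1)$, deleting edges outside $F$ that carry at most an $\eta$ fraction of the weight reduces the treewidth to $O(t\eta^{-2}\log^3M)$.*

*Proof.* Let $D=\lceil\log M\rceil$ and $s=\lceil7D/\eta\rceil$. Consider a node set $U$, and let $\omega$ be the weight of the edges of $J[U]$ outside $F$. Give each node of $U$ measure $1/|U|$, plus the fraction of $\omega$ incident to it (zero if $\omega=0$). The total measure is at most 3.

By (F2), we can remove a set $Y_U$ of at most $3s^2(t+1)$ nodes so that each component of $F$ on $U-Y_U$ has measure at most $1/s^2$. Contract these components in $J[U]-Y_U$. In the resulting planar graph, choose a class from (F1) of measure at most $3/s$. Then choose a bag of the remainder that leaves components containing at most $|U|/2$ original nodes each. The chosen nodes have total measure at most $3/s+(3s+1)/s^2\le7/s$.

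Delete the edges outside $F$ incident to the chosen nodes. Their weight is at most $7\omega/s$. Every component of $J[U]-Y_U$ now has at most $|U|/2$ nodes, and we recurse on these components. The recursion has depth at most $D$, and the sets at each depth are disjoint. So we delete at most an $\eta$ fraction of the weight. The sets $Y_U$ along the recursion paths give a tree decomposition of width $O(Ds^2t)$. □

A *two-page graph* has nodes $1,\dots,n$, regarded as points of the real line. It has *spine* edges $\{i,i+1\}$ and a matching of weighted *chords*. Each chord is assigned to one of two *pages*, and chords on the same page do not cross.

**Lemma 4.** *Let $H$ be a two-page graph of treewidth at most $W$, where $W$ exceeds an absolute constant. Deleting chords that carry at most an $18/(\log W)^{1/3}$ fraction of the weight reduces the treewidth to at most $\sqrt W$.*

*Proof of Theorem 3.* Remove one edge of the Hamiltonian cycle, which changes the treewidth by at most one. Replace each node that has several chords by a path with one node per chord, respecting the embedding. This gives a two-page graph. After any deletion of chords, contracting these paths recovers the original graph, less the same chords and the removed edge.

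Apply Lemma 4 with $W=2^{2^j}$ for decreasing $j$, starting from a value with $W\ge n$ and ending at $j=j_0+1$. The total fraction deleted is $O(2^{-j_0/3})$. This is at most $\varepsilon$ for a suitable $j_0$ with $2^{j_0}=O(1/\varepsilon^3)$. The final treewidth is at most $2^{2^{j_0}}$. □

We now prove Lemma 4. Set
$$L=\lceil(\log W)^{1/3}\rceil,\qquad K=2^{L^2+1},\qquad R=5K^2.$$
For large $W$ we have $R\le W$.

The plan is to cut the spine in successive generations. Every $L$ generations, a few deletions will leave components made of at most $K$ stretches of the spine. Lemma 3 will handle the graph between two such generations. Each chord will risk deletion only a constant number of times.

**Generations.** We construct node sets $\emptyset=C_0\subseteq C_1\subseteq\cdots$, each containing both ends or neither end of every chord. An *$h$-lane* is a maximal run of consecutive nodes outside $C_h$. We identify it with the real interval from its first node to its last. In generation $h$, a chord is *local* if its ends are in one lane, and *dead* if its ends are in $C_h$.

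The other chords form *$h$-bands*: a band consists of all chords on one page between two given distinct lanes. The chords of a band are nested. Linear interpolation between them gives a decreasing bijection between two closed intervals, the *shores* of the band. A pair of corresponding points, together with the page, is an *$h$-rung*. In particular, the chords of a band are among its rungs.

A chord with an end in a shore on its own page is either local or in the band of that shore. Consequently, shores on the same page are disjoint. Each real point therefore lies in at most one rung per page, and the rungs form paths and cycles that alternate between the pages.

For a directed rung $r$, let $r^j$ be the directed rung $j$ steps further along its path or cycle, if it exists. We allow negative $j$. A *directed band* is a band together with one of its two directions.

An $(h+1)$-band either consists of chords that were local in generation $h$, or consists of consecutive chords of an $h$-band. In the first case we say it is *born* in generation $h+1$. In the second case the $h$-band is its *parent*, and its rungs are rungs of the parent. A band inherits the birth generation of its parent.

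Let $Z_h(j)$ be the set of points that can be reached from an endpoint of a shore by at most $j$ rungs of generation $h$. An interval that contains no endpoint of a shore is inside or disjoint from each shore. Induction on the number of steps gives the following fact.

> **(∗)** Suppose an interval $I$ avoids $Z_h(j)$. Starting on a given page, all points of $I$ follow the same sequence of directed bands for $j$ steps, or until they all stop. The first $i\le j$ steps map $I$ monotonically onto an interval that avoids $Z_h(j-i)$.

We choose the sets $C_h$ so that:

- **(P1)** $C_{h+1}$ contains $\lfloor z\rfloor$ and $\lceil z\rceil$ for every $z\in Z_h(R)$;
- **(P2)** each $h$-lane contains at most $W^{O(1)}$ nodes of $C_{h+1}$;
- **(P3)** eventually $C_h$ contains every node.

To do so, work in the graph obtained by contracting all chords, which has treewidth at most $W$. We maintain that each component $Q$ left by removing $C_h$ has at most $2(W+1)$ neighbors there. Then $Q$ comprises $O(W)$ lanes and $O(W^2)$ bands, so its lanes contain $O(W^2R)$ points of $Z_h(R)$.

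Mark the nodes required by (P1), one arbitrary node of $Q$, and all neighbors of $Q$. Apply (F3) to the graph induced by $Q$ and its neighbors, and add the resulting nodes to $C_{h+1}$. This preserves the invariant and gives (P1)–(P3).

By (P1), every $(h+1)$-lane avoids $Z_h(R)$. The construction so far involves no random choices.

**Dormant and Active Bands.** We intend to break long paths of rungs by deleting random bands. A spiral, which passes through the same band many times, would defeat this. We therefore postpone the random choice for bands that close a spiral.

An $h$-rung $r$ is *coiled* in generation $h$ if, for some $m$ with $0<m\le K$:

- the rungs $r^{-m},\dots,r^m$ exist;
- $r^{-m}$ and $r^m$ are in the same directed band as $r$;
- none of these rungs belongs to a band born later than the band of $r$.

This does not depend on the direction of $r$. Since the pages alternate, $m$ is even.

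By (∗), the rungs of an $(h+1)$-band that has a parent are either all coiled in generation $h$ or all uncoiled. We call an $(h+1)$-band *dormant* if it has no parent or its rungs are coiled in generation $h$. Otherwise it is *active*.

If a rung is coiled in generation $h$ and was born earlier, the same rungs show that it was coiled in generation $h-1$. Thus children of active bands are active. An active band with a dormant parent is *activated* in its generation.

Each chord therefore passes through the states *local, dormant, active, dead* in that order, possibly skipping some. A change of state is an *event*. A chord has at most three events.

**Lemma 5.** *If $r^0,\dots,r^m$ are $h$-rungs in active bands and $0<m\le K$, then $r^0$ and $r^m$ are in different bands.*

*Proof.* Suppose they are in the same band, so that $m$ is even. All these rungs are also $(h-1)$-rungs, and we apply (∗) in generation $h-1$.

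First suppose that $r^0$ and $r^m$ have opposite directions. The tail of $r^0$ and the head of $r^m$ lie in one $h$-lane. Hence the directed $(h-1)$-band of $r^j$ is the reverse of that of $r^{m-j}$, for $0\le j\le m$. This is impossible for $j=m/2$.

Now suppose that they have the same direction. Their tails lie in one $h$-lane. By (∗), the $(h-1)$-rungs $r^j$ exist for $|j|\le2m$, and their directed bands repeat with period $m$. Among $r^0,\dots,r^{m-1}$, a rung with the latest birth is then coiled in generation $h-1$. Its $h$-band is dormant, a contradiction. □

**Sampling and Repair.** When a band is activated, toss an independent coin that *selects* it with probability $1/L$. Its rungs retain this coin in later generations.

Let $r$ be a rung of a band activated in generation $h$. Call $r$ *overloaded* if, in at least one direction, the $h$-rungs $r^0,\dots,r^{K/2-1}$ exist, are in active bands, and are all unselected. By (∗), this property is constant on each child of the band. Delete all selected chords and all overloaded chords.

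We claim that $K/2$ consecutive active rungs use at least $L^2$ distinct coins. Take any contiguous subsequence, and let $a$ be the latest generation in which one of its rungs was activated. In generation $a$, all its rungs are consecutive and active. By Lemma 5, some coin therefore occurs exactly once in the subsequence.

A sequence on $d$ symbols with this property has length less than $2^d$: split it at a symbol that occurs once, and use induction. Since $K/2=2^{L^2}$, the claim follows. Each chord is thus deleted with probability at most
$$1/L+2(1-1/L)^{L^2}\le3/L.$$

Call a band *live* if it has an active parent and its rungs are neither selected nor overloaded.

**Lemma 6.** *In no generation are there $K$ consecutive rungs in live bands.*

*Proof.* Among $K$ such rungs, take one that was activated last. At its activation, all $K$ rungs were consecutive, active, and unselected. In one direction it starts a sequence of $K/2$ of them, so it is overloaded. □

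**Resets.** Choose $\theta$ uniformly from $\{1,\dots,L\}$. The *resets* are the generations $0,\theta,\theta+L,\theta+2L,\dots$. For every positive reset $h$, delete all chords with an event in generation $h$, $h+1$, or $h+2$. This deletes each chord with probability at most $9/L$.

Fix the coins and $\theta$ so that at most a $12/L$ fraction of the weight has been deleted in total. Call the remaining graph $H'$. The lanes, bands, and rungs are still those defined from $H$.

Fix a reset $h$. Let $Z$ be the set of points reachable from $Z_h(K^2)$ by rungs of live $h$-bands. By Lemma 6,
$$Z_h(K^2)\subseteq Z\subseteq Z_h(2K^2).$$
Removing $Z$ cuts the $h$-lanes into *segments*. A live band maps each segment in one of its shores onto a segment. Define
$$Y_h=C_h\cup\{\lfloor z\rfloor,\lceil z\rceil:z\in Z\}.$$
Then $C_h\subseteq Y_h\subseteq C_{h+1}$. For $h=0$, there is one segment and $Y_0=\emptyset$.

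Suppose $h>0$. Every chord of $H'$ has the same state from generation $h-1$ through $h+2$. In particular, no chord of $H'$ joins $Y_h$ to its complement. A chord of $H'-Y_h$ is of one of three kinds:

- it is local, and has both ends in one segment;
- it belongs to a live $h$-band;
- it is dormant, and is coiled in generation $h+1$.

We call chords of the last kind *dormant chords*.

A directed $h$-rung $r$ is *returning* if, for some even $m$ with $0<m\le K$, the tails of $r^0,r^m,r^{2m},\dots,r^{Km}$ lie in one segment.

Let $r$ be a dormant chord, coiled in generation $h+1$ with parameter $m$. The rungs that witness this are born no later than $r$, so they are $h$-rungs. The interval between the tails of $r^0$ and $r^m$ lies in an $(h+1)$-lane, and hence avoids $Z_h(5K^2)$. By (∗), for $|j|\le3K^2$ the rungs $r^j$ and $r^{j+m}$ exist, and the interval between their tails avoids $Z_h(2K^2)$. These tails therefore lie in one segment. Consequently, *for $|j|\le K+1$, both $r^j$ and its reverse are returning.*

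**Lemma 7.** *If two returning rungs on the same page have their tails in one segment, then their heads are in one segment.*

*Proof.* Let the rungs be $r$ and $\tilde r$, with parameters $m$ and $\tilde m$, and let $I$ be the segment containing their tails. They belong to the same band. Suppose a point $z\in Z$ lies between their heads. Its partner $z'$ in that band lies in $I$, so $z'\notin Z$.

The set $Z$ is a union of connected pieces of the paths and cycles of rungs. Each piece contains a shore endpoint and all points within $K^2$ steps of that endpoint. A piece containing $z$ misses $z'$. It therefore contains the first $K^2$ points after $z'$ on the walk that starts $z',z,\dots$.

Now take $m\tilde m\le K^2$ steps from $z'$. By (∗), we arrive between the tails of $r^{m\tilde m}$ and $\tilde r^{m\tilde m}$. Both tails lie in $I$. So we arrive at a point of $I\cap Z$, a contradiction. □

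**Between Two Resets.** Let $h'$ be the next reset after $h$, and let $Q$ be a component of $H'-Y_h$. Form a planar multigraph $J_Q$ by contracting each $(h'+1)$-lane in $Q$ and discarding loops.

Call a chord of $Q$ *exposed* if it has an event in one of the generations $h+1,\dots,h'+2$. Let $F_Q$ consist of the spine edges and unexposed chords of $J_Q$.

**Lemma 8.** *The component $Q$ meets at most $K$ segments, and $F_Q$ has treewidth less than $2K$.*

*Proof.* If $h=0$, there is one segment and $F_Q$ is a path. Assume $h>0$.

We find at most $K$ segments containing $Q$, and a real function $\varphi$ that is continuous and strictly monotone on each of them. It will have the following property: each chord in $F_Q$ joins two $(h'+1)$-lanes whose images under $\varphi$ intersect.

This suffices. Extend each node of $J_Q$, regarded as an interval, to the next node along the spine whenever that node is in $Q$. Associate with it the image of this interval under $\varphi$. The ends of every edge of $F_Q$ then have intersecting intervals. Each real number lies in at most two intervals per segment. So $F_Q$ is a subgraph of an interval graph with clique number at most $2K$.

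*Case 1: $Q$ has no dormant chord.* Its segments are joined only by live bands, which map segments onto segments. By Lemma 6, they lie in a chain of at most $K$ segments. Let $\varphi$ carry each point along the rungs to the last segment of the chain. The two ends of every chord in $F_Q$ have the same image.

*Case 2: $Q$ has a dormant chord $\rho$.* Direct $\rho$, and let $I_j$ be the segment containing the tail of $\rho^j$. Let $m$ be the least positive even integer with $I_m=I_0$; then $m\le K$. By Lemma 7, the segment $I_j$ and the page of $\rho^j$ determine both $I_{j+1}$ and $I_{j-1}$. Thus the segments repeat with period $m$ in the range considered below.

The segments $I_0,\dots,I_{m-1}$ are distinct. A repetition at an even distance would contradict the minimality of $m$. If $I_i=I_j$ with $i<j$ and $j-i$ odd, then Lemma 7 gives $I_{i+1}=I_{j-1}$, and so on. Eventually some rung would have both ends in one segment, which is impossible.

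Consider a nonlocal chord of $H'-Y_h$ with an end in $I_j$, on the page of $\rho^j$. It belongs to the band of $\rho^j$, and its other end lies in $I_{j+1}$. If the band is live, this holds because it maps segments onto segments. Otherwise the chord is dormant, and Lemma 7 applies. The same argument on the other page leads to $I_{j-1}$. Hence $Q\subseteq I_0\cup\dots\cup I_{m-1}$.

Let $\varphi$ be the identity on $I_0$. On $I_j$, for $1\le j<m$, let it advance $m-j$ steps in the direction of $\rho^j$. By (∗), this is defined and strictly monotone. The ends of a chord of $F_Q$ have the same image, except possibly for chords from $I_0$ to $I_1$ on the page of $\rho$.

Let $r$ be such a chord, directed from $p\in I_0$ to $q\in I_1$. It is in the band of $\rho$, so it is dormant. Since it is unexposed, it is still dormant in generation $h'+2$. It is therefore coiled in generation $h'+1$, with some parameter $m'\le K$. The witnessing rungs are born no later than $r$, so they are $h$-rungs. The tail of $r^{m'}$ lies in the same $(h'+1)$-lane as $p$.

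By Lemma 7, the rungs $r^0,\dots,r^{m'}$ run cyclically through $I_0,\dots,I_{m-1}$. Hence $m$ divides $m'$. The $m$-step map is increasing on $I_0$, because it composes an even number of decreasing maps. So the tails of $r^0,r^m,\dots,r^{m'}$ form a monotone sequence. The point $\varphi(q)$ is the tail of $r^m$, and thus lies in the $(h'+1)$-lane of $p$. Since $\varphi$ is the identity on that lane, the required images intersect. □

We can now finish the proof of Lemma 4. By Lemma 8 and (P2), the graph $J_Q$ has at most $K\,W^{O(L)}=2^{O(L^4)}$ nodes. Apply Lemma 3 to $J_Q$ and $F_Q$ with $\eta=1/L$. Deleting a $1/L$ fraction of the weight of its exposed chords leaves treewidth at most
$$t=O(KL^{14}).$$

Do this for every reset and every component. An event exposes a chord for at most two resets, so each chord is exposed at most six times. The total fraction deleted, including the earlier deletions, is at most $18/L$. Call the final graph $H''$.

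Let $Q$ now be a component of $H''-Y_h$, for a reset $h$. It meets at most $K$ segments, in one run of nodes each. It is joined to $Y_h$ only by spine edges, so it has at most $2K$ neighbors. We claim that $Q$ and its neighbors have a tree decomposition of width at most $2K(t+2)$, with all the neighbors in one bag. We use downward induction on $h$, which starts by (P3).

Contract each component of $H''-Y_{h'}$ inside $Q$. Since $Y_{h'}\subseteq C_{h'+1}$, this turns $Q$ into a minor of one of the graphs just reduced to treewidth $t$. Take a tree decomposition of that minor. Replace each contracted node, in every bag containing it, by its at most $2K$ neighbors in $Q$. Then add the neighbors of $Q$ to all bags.

The bags containing any given node remain connected, and the neighbors of each contracted component now lie in a common bag. Attach the decomposition of that component there, using induction. This proves the claim.

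For $h=0$, it follows that $H''$ has treewidth $O(K^2L^{14})=2^{O((\log W)^{2/3})}$. This is at most $\sqrt W$ for large $W$. The proofs of Lemma 4 and Theorem 3 are complete. □

## A Tours Among Polygonal Obstacles

We prove Theorem 2. We may assume that there are $k\ge2$ targets, so the optimal length $\Lambda$ is positive.

First, some optimal tour comes within distance $2\Lambda$ of a polygon vertex. Suppose the disk of radius $2\Lambda$ around a point of an optimal tour contains no vertex. The polygon edges then cross this disk in disjoint chords. The tour lies in one convex region bounded by these chords, within distance $\Lambda/2$ of the center.

Each chord that the tour touches cuts off more than a third of the circle, and these arcs are disjoint. Hence $k=2$. By optimality, the tour is then a doubled perpendicular segment between two parallel edges. We can slide it, without changing its length, until a vertex is within distance $2\Lambda$.

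Guess such a vertex $v$ and a power of two $\Lambda'\in[\Lambda,2\Lambda)$. There are polynomially many guesses, because $|\log\Lambda|$ is polynomially bounded in the input size. The tour lies in the square of side $10\Lambda'$ centered at $v$.

On the part of each target edge inside this square, place $O(k/\varepsilon)$ rational points at spacing at most $\varepsilon\Lambda'/(8k)$, including its ends. A detour along the boundary of each target makes the tour visit one of these points. The detours have total length at most $\varepsilon\Lambda/2$.

Draw every segment that joins two placed points or polygon vertices and avoids the polygon interiors. Insert nodes at intersections and merge overlapping pieces. The result is a plane graph of polynomial size. It contains a shortest obstacle-avoiding path between any two placed points, since such a path bends only at polygon vertices.

Let the group of a target consist of the nodes on its boundary. This instance is planar, because $z_i$ and its edges can be drawn inside the target. Every tour of the instance is a feasible curve. For the correct guess, some tour has length at most $(1+\varepsilon/2)\Lambda$.

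Round the edge lengths to rationals within a factor $1+\varepsilon$, apply Theorem 1, and keep the best tour over all guesses. Its length is $(1+O(\varepsilon))\Lambda$. Rescaling $\varepsilon$ proves Theorem 2. □
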